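# THE COST OF KEEPING A CACHE CURRENT: SECOND-ORDER MEMORY FOR GAUSS–MARKOV WINDOWS AT LOW DISTORTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sliding cache must absorb a new token at every step, although its memory is already occupied by earlier ones. Does keeping a compressed window current cost more than compressing it once? We answer this for the Gaussian autoregressive cache model of *Predictive Memory Complexity* (Anonymous, 2027). The token dimension $d$, correlation $\rho$, innovation variance $\sigma^2$, and mean squared reconstruction error $D<\sigma^2/(1+|\rho|)^2$ are fixed. The window holds $N=dL\to\infty$ scalars, and $R=\frac12\log_2(\sigma^2/D)$. One window can be compressed to $NR+O(\log N)$ bits. (i) Theorem 1 shows that maintaining it takes $NR+\Theta(\sqrt N\log N)$ bits, with the coefficient of $\sqrt N\log_2N$ asymptotically between $1/(4\sqrt2)$ and $1/2$. The lower bound allows randomness, a free clock, and rewriting of the whole state at every step. (ii) Theorem 2 supplies the underlying information inequality, which trades the coding redundancy of a Gaussian block against the entropy of an intermediate state through which it passes. (iii) Theorem 3 shows that high precision on recent tokens is necessary. Any cache whose overhead has the optimal order holds, on average, at least $(\frac14-o(1))\log_2n$ bits of conditional information per scalar about the $n$ scalars preceding the current token, whenever $1\ll n\ll\sqrt N$.

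## 1 INTRODUCTION

Anonymous (2027) defines predictive memory complexity (PMC) as the number of mutable bits that a predictor must carry across time to reach a given risk. For a fully observed Gauss–Markov state, that paper reduces the problem exactly to static quantization. It then applies the same principle to a cache of $L$ tokens. Its Theorem 5 amounts to the reconstruction bound $D\ge v\,2^{-2B/N}$, where $v=\sigma^2/(1-\rho^2)$, and its proof treats caches that encode each token separately.

Encoding tokens jointly does better. At low distortion, classical rate–distortion theory replaces $v$ by $\sigma^2$ (Gray, 1970), and an encoder that sees the whole window needs only $O(\log N)$ additional bits (Wyner, 1972). A cache, however, never sees the whole window. Every token waiting to be encoded occupies the same state whose size is being minimized.

This creates two competing costs. Short blocks are coded inefficiently, while long blocks need a large buffer. It is not evident that every cache faces this choice. A mutable state need not form blocks or ever finalize a token, and it may revise all its contents gradually for as long as they remain in the window.

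We prove that such freedom saves at most a constant factor in the overhead. All results concern Gaussian data, squared error, and distortion below the threshold in the abstract. The cache results take $d$ fixed.

1). Theorem 1 determines the order of the second term in the memory requirement. It is $\sqrt N\log N$, compared with at most $\log N$ for static quantization.

2). Theorem 2 shows that a block can be coded with little redundancy only if the state retained it at high precision immediately after it arrived.

3). Theorem 3 turns this inequality into a constraint on how any cache distributes its memory.

These results identify how far the source paper's cache law can be improved within its own resource model, and by how much the reduction to static quantization fails for a window.

## 2 Related Work

**Redundancy of lossy block codes.** For finite-alphabet memoryless sources, the redundancy per symbol at block length $n$ is asymptotic to $(\log n)/(2n)$ (Pilc, 1968; Zhang et al., 1997). Wyner (1972) proved the corresponding achievability result for stationary Gaussian sources. Kochman & Wornell (2014) study the compression of long sequences in shorter blocks. Our upper bound uses the random-coding and exponential-tilting methods of this literature. These works do not charge for the encoder's buffer.

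**Coding with limited delay.** Asnani & Weissman (2013) treat real-time coding with finite lookahead, and Shayevitz et al. (2014) show that lossless redundancy decays exponentially with delay. A delay constraint specifies when a decision must be made. A memory constraint leaves that time free, so a converse must also establish what postponing the decision costs.

**Describing versus maintaining.** Space bounds for sliding-window statistics go back to Datar et al. (2002). Lovett & Porat (2010) separate dynamic from static approximate membership. The closest work in our resource model is Feng & Meng (2026). They show that maintaining a window count can cost much more than describing it, and determine the cost up to constant factors. There, the gap arises because the count omits information needed when symbols expire. Here the static code already describes the entire window, and the two costs agree to first order.

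**KV-cache compression.** KIVI (Liu et al., 2024) keeps recent tokens in a full-precision buffer and quantizes older ones in groups. Our construction has this layout. Chen et al. (2026) and Haverbeck et al. (2026) study limits on compression when the goal is to approximate attention. We know of no earlier lower bound showing that a mutable Gaussian window needs an overhead polynomial in $N$ above its rate–distortion limit.

## 3 Cache Memory Complexity: Problem Formulation

The source is the stationary process

$$X_{t+1}=\rho X_t+\eta_t,\qquad \eta_t\overset{\rm iid}{\sim}\mathcal N(0,\sigma^2I_d),\qquad |\rho|<1,\qquad t\in\mathbb Z. \tag{1}$$

Throughout, $N=dL$ and

$$0<D<\frac{\sigma^2}{(1+|\rho|)^2},\qquad R=\frac12\log_2\frac{\sigma^2}{D}. \tag{2}$$

The condition is equivalent to $R>\log_2(1+|\rho|)$, so it covers every rate of at least one bit per scalar. Constants may depend on $d,\rho,\sigma^2,D$. They are uniform for $D$ in compact subsets of the range (2).

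### 3.1 How Much State Keeps a Window Available?

Following Anonymous (2027), a $B$-bit predictor starts from a fixed $S_0$ and updates by

$$S_t=U_t(S_{t-1},X_t,\xi_t),\qquad S_t\in\mathcal S,\qquad|\mathcal S|\le2^B.$$

The randomness $\xi=(\xi_t)$ is independent of the source. Updates and readouts are arbitrary measurable maps and may depend on $t$.

In that paper's cache model, prediction error equals $\sigma^2$ plus $\rho^2$ times reconstruction error. We take reconstruction error as the loss and consider two tasks at times $t\ge L$.

- **Window recall:** estimate $(X_{t-L+1},\ldots,X_t)$ from $S_t$.
- **Delayed recall:** estimate only $X_{t-L+1}$ from $S_t$.

The risk is the limit superior of the time-averaged mean squared error per output scalar. For either task, $B_L^\star(D)$ is the least $B$ for which the infimum risk is at most $D$.

### 3.2 How Much of That State Describes Recent Tokens?

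For $k\ge2$, put $n=d(k-1)$ and define the *recent precision*

$$b_k=\liminf_{T\to\infty}\frac1{nT}\sum_{t=1}^{T}H(S_t\mid X_{\le t-k},X_t,\xi). \tag{3}$$

The state is a function of the source and $\xi$. Each entropy in (3) is therefore the conditional mutual information between $S_t$ and the $k-1$ tokens preceding $X_t$. Thus $b_k$ measures bits per recent scalar without assuming any layout of the state.

## 4 Theory

### 4.1 Static and Continual Cache Memory

We first record two benchmarks that follow from standard block coding.

**Proposition 1 (A single window).** Under (1)–(2), consider reconstructing $X_1,\ldots,X_L$ once, with error at most $D$ per scalar. At least $NR$ bits are necessary. An encoder that sees the whole window needs at most $NR+O(\log N)$ bits. A clocked machine that reads it in one pass needs at most $NR+O(\log^3N)$ bits at all times.

Sequential arrival alone is thus inexpensive, because an initially empty cache can use its free space as a buffer. That space is unavailable in continual operation.

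**Theorem 1 (Square-root cost of maintenance).** Under (1)–(2), with $d$ fixed and $L\to\infty$, both tasks satisfy

$$\Big(\frac1{4\sqrt2}-o(1)\Big)\sqrt N\log_2N\;\le\;B_L^\star(D)-NR\;\le\;\Big(\frac12+o(1)\Big)\sqrt N\log_2N. \tag{4}$$

Both $o(1)$ terms are $O(\log\log N/\log N)$. The lower bound holds for all predictors of Section 3.1. A deterministic, time-homogeneous predictor attains the upper bound.

Consequently, at a fixed budget of $R>\log_2(1+|\rho|)$ bits per scalar, the optimal risk is

$$\sigma^22^{-2R}\Big(1+\Theta\big(N^{-1/2}\log N\big)\Big).$$

The construction buffers $n$ scalars at about $\frac12\log_2n$ bits each and then replaces them by one codeword. Each of the roughly $N/n$ stored codewords has redundancy about $\frac12\log_2n$. Taking $n\approx\sqrt N$ balances the two costs.

### 4.2 Retention and Redundancy

The converse needs a version of this balance that does not depend on the architecture. For random vectors $Z,Y\in\mathbb R^n$, define, in nats,

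$$\kappa(Z;Y)=\frac n2\ln(2\pi D)+\frac{\mathbb E|Z-Y|^2}{2D}-h(Z\mid Y). \tag{5}$$

This is the mean relative entropy of the law of $Z$ given $Y$ with respect to $\mathcal N(Y,DI)$. When the error is $D$ per scalar, it is the amount by which $I(Z;Y)$ exceeds the Shannon lower bound.

**Theorem 2 (Retention inequality).** Let $Z\in\mathbb R^n$ be Gaussian, with any mean and with precision matrix $\Lambda$ satisfying $\lambda_-I\preceq\Lambda\preceq\lambda_+I$, where $0<\lambda_-\le\lambda_+<1/D$. Let $S$ be a finite-valued function of $Z$. Let $Y\in\mathbb R^n$ be square-integrable and conditionally independent of $Z$ given $S$. Then, in nats and for $n\ge n_0$,

$$\kappa(Z;Y)+\frac2nH(S)\;\ge\;\frac12\ln n-3\ln\ln n-C. \tag{6}$$

The constants $n_0$ and $C$ depend only on $\lambda_-,\lambda_+,D$.

The channel from $S$ to $Y$ is unrestricted. In the application, it includes every later rewrite of the cache and all the randomness supplied by later tokens.

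The proof compares two independent inputs that lead to the same state. If the state has low entropy, these inputs are far apart, although they induce the same law of $Y$. We show that this confines $(Z,Y)$ to thin layers of small Gaussian probability, which forces $\kappa$ to be large.

### 4.3 Precision of Recent Tokens

**Theorem 3 (Memory–precision trade-off).** Under (1)–(2), there are constants $k_0,C$ with the following property. Let $k_0\le k\le L/2$, $n=d(k-1)$, and $m=\lfloor L/k\rfloor-1$. Every $B$-bit predictor with risk at most $D$ in either task satisfies

$$B-NR\;\ge\;n(b_k-C)+m\Big(\frac12\log_2n-2b_k-3\log_2\log_2n-C\Big). \tag{7}$$

The first term charges for the newest block, and the second for the $m$ older blocks. When $n\ge2m$, increasing $b_k$ cannot reduce the right side. This choice gives the lower bound of Theorem 1.

**Corollary 1 (Unbounded recent precision is necessary).** Under (1)–(2), consider predictors with risk at most $D$ as $L\to\infty$.

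(a) If $B\le NR+O(\sqrt N\log N)$, $k\to\infty$, and $k=o(\sqrt N)$, then $b_k\ge(\frac14-o(1))\log_2n$.

(b) For every $b<\infty$ there are a fixed $k$ and $c>0$ such that $b_k\le b$ implies $B\ge(R+c)N$ for all large $L$.

## 5 Implications for Continual Caches

The per-scalar budget $B/N$ determines cache accuracy to first order. For window recall, Theorem 1 and Proposition 1 show that static quantization nevertheless underestimates the required memory by $\Theta(\sqrt N\log N)$ bits. No update rule removes this gap.

Corollary 1 also gives a reason for keeping recent tokens at high precision. For $n\approx\sqrt N/\log N$, a cache with overhead of optimal order has recent precision at least $(\frac18-o(1))\log_2N$, while its average rate stays bounded. This holds even in delayed recall, where recent tokens are never queried. The extra bits are needed so that these tokens can be compressed efficiently later.

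The results have limits. The constants in (4) differ by a factor of $2\sqrt2$, and we have not determined the exact one. We do not treat growing $d$ or distortions outside (2). The construction uses unstructured codebooks and is not computationally efficient. Finally, the loss is reconstruction error in a stylized source model, so the theorems make no claim about the attention outputs of trained models.

## 6 Conclusion

For fixed-dimensional Gauss–Markov tokens at low distortion, a finite-state cache reaches the rate–distortion limit to first order, and its least possible overhead has order $\sqrt N\log N$. The overhead arises because efficient coding of old tokens requires precise storage of new ones, and both draw on the same state.

## REFERENCES

Anonymous. Predictive memory complexity: Persistent-state requirements for continual prediction. Under review, ICLR, 2027.

H. Asnani and T. Weissman. On real time coding with limited lookahead. *IEEE Transactions on Information Theory*, 2013. arXiv:1105.5755.

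J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6), 2002.

P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

R. M. Gray. Information rates of autoregressive processes. *IEEE Transactions on Information Theory*, 16(4), 1970.

L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. The risk of KV cache compression. arXiv:2607.01520, 2026.

Y. Kochman and G. W. Wornell. Lossy compression with a short processing block: Asymptotic analysis. In *IEEE Convention of Electrical and Electronics Engineers in Israel*, 2014.

Z. Liu et al. KIVI: A tuning-free asymmetric 2bit quantization for KV cache. In *ICML*, 2024.

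S. Lovett and E. Porat. A lower bound for dynamic approximate membership data structures. In *FOCS*, 2010.

R. J. Pilc. The transmission distortion of a source as a function of the encoding block length. *Bell System Technical Journal*, 47(6), 1968.

O. Shayevitz, E. Meron, M. Feder, and R. Zamir. Delay and redundancy in lossless source coding. *IEEE Transactions on Information Theory*, 2014. arXiv:1012.4225.

A. D. Wyner. On the transmission of correlated Gaussian data over a noisy channel with finite encoding block length. *Information and Control*, 20(3), 1972.

Z. Zhang, E.-H. Yang, and V. K. Wei. The redundancy of source coding with a fidelity criterion, part one: Known statistics. *IEEE Transactions on Information Theory*, 43(1), 1997.

## A Proofs for the Retention Inequality

**Conventions.** In the appendices all information quantities, including $B$, $R$, and $b_k$, are in nats. Positive constants $c,C$ may change between lines, and $n$ is sufficiently large.

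We may assume $\kappa=\kappa(Z;Y)\le\ln n$, since otherwise (6) is immediate. Translating both vectors, we may also assume $\mathbb EZ=0$. Let $\gamma$ be the density of $Z$, let $\phi$ be the density of $\mathcal N(0,DI)$, and let $P$ be the law of $(Z,Y)$. Set

$$Q(dz,dy)=\phi(z-y)\,dz\,P_Y(dy),\qquad \iota=\ln\frac{dP}{dQ},\qquad j(z,y)=\ln\frac{\phi(z-y)}{\gamma(z)}.$$

Then $\kappa=\mathbb E_P\iota$, and the law of $Y$ given $Z=z$ is

$$\pi_z(dy)=e^{\iota(z,y)+j(z,y)}P_Y(dy).$$

For every $z$, define $f(z)=\ln\int e^{j(z,y)}P_Y(dy)$. Note that $\mathbb E_Pe^{f(Z)}=1$.

The matrix $A=I/D-\Lambda$ is positive definite. Write $\langle u,u'\rangle=u^\top Au'$ and $\|u\|^2=\langle u,u\rangle$. This norm is equivalent to the Euclidean norm $|\cdot|$, uniformly in $n$. Put $c_y=A^{-1}y/D$ and $w(z,y)=c_y-z$. Expanding the quadratic $j$ gives

$$j(z+u,y)-j(z,y)=\langle u,w(z,y)\rangle-\tfrac12\|u\|^2. \tag{8}$$

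Let $\beta=\ln^2n$. Call $(z,y)$ *regular* if

$$|\iota(z,y)|\le\beta,\qquad f(z)\le\beta,\qquad c_0\sqrt n\le\|w(z,y)\|\le C_0\sqrt n.$$

**Lemma A.1 (Most pairs are regular).** For suitable $c_0,C_0$, the pair $(Z,Y)$ is regular with $P$-probability at least $1-C/\ln n$.

*Proof.* The negative part of $\iota$ has $P$-mean at most $1/e$. Hence $P(|\iota|>\beta)\le(\kappa+2/e)/\beta$. Markov's inequality also gives $P(f(Z)>\beta)\le e^{-\beta}$.

Under $Q$, the density of $Z$ given $Y$ is at most $(2\pi D)^{-n/2}$. A volume bound therefore gives $Q(\|w\|<c_0\sqrt n)\le e^{-n}$ for small $c_0$. Gaussian tails give $Q(|Z-Y|>C\sqrt n)\le e^{-n}$ and $P(|Z|>C\sqrt n)\le e^{-n}$. Transfer the two $Q$-bounds using $P(F)\le P(\iota>\beta)+e^\beta Q(F)$, and use $\|w\|\le C(|Z|+|Z-Y|)$. □

For $\theta\ge\sqrt n$, let $E_\theta$ be the set of regular pairs $(z,y)$ such that

$$\pi_z\{y':(z,y')\text{ is regular and }\langle w(z,y),w(z,y')\rangle\ge\theta\}\ge n^{-2}. \tag{9}$$

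**Lemma A.2 (Aligned pairs lie in thin layers).** $Q(E_\theta)\le C\beta\sqrt n/\theta$.

*Proof.* Fix $y$ and a ray $z_r=c_y-r\omega$, where $r>0$ and $\|\omega\|=1$. Along it, $w(z_r,y)=r\omega$. Put $g=\theta/(C_0\sqrt n)$, so that $g\ge1/C_0$.

Suppose that $(z_r,y)$ and $(z_{r-s},y)$ both lie in $E_\theta$, with $0<s\le1/C_0$. Let $F$ be the set in (9) for $(z_r,y)$. Every $y'\in F$ satisfies $\langle\omega,w(z_r,y')\rangle\ge\theta/r\ge g$. By (8),

$$j(z_{r-s},y')\ge j(z_r,y')+sg-s^2/2\ge j(z_r,y')+sg/2.$$

Integrating over $F$ and using regularity gives

$$e^\beta\ge e^{f(z_{r-s})}\ge e^{sg/2}\int_Fe^{-\iota(z_r,y')}\,\pi_{z_r}(dy')\ge e^{sg/2-\beta}n^{-2}.$$

Thus $s\le6\beta/g$. The set $\{r:(z_r,y)\in E_\theta\}$ therefore meets each interval of length $1/C_0$ in measure at most $6\beta/g$.

Under $Q$, conditional on $(y,\omega)$, the radius has density $p(r)\propto r^{n-1}\phi(c_y-r\omega-y)$. It is log-concave, with

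$$-(\ln p)''(r)=(n-1)/r^2+|\omega|^2/D\le C\qquad(r\ge c_0\sqrt n-1).$$

For $r\ge c_0\sqrt n$ and $|u|\le1$, it follows that $p(r+u)\ge p(r)e^{u(\ln p)'(r)-C}$. Integration over $u$ gives $p(r)\le C$.

Partition $[c_0\sqrt n,\infty)$ into intervals $\mathcal J$ of length $1/C_0$. The supremum of $p$ on an interval is at most its mean plus its oscillation. Since $p$ is unimodal,

$$\sum_{\mathcal J}\sup_{\mathcal J}p\le C_0+2\sup_{r\ge c_0\sqrt n}p(r)\le C.$$

The conditional probability of $E_\theta$ is thus at most $C\beta/g$. Average over $(y,\omega)$. □

**Lemma A.3 (A common direction forces alignment).** For almost every $z$ and every $u$ with $\|u\|=1$, the set

$$F=\{y:(z,y)\text{ is regular},\ (z,y)\notin E_\theta,\ \langle u,w(z,y)\rangle\ge\sqrt{2\theta}\}$$

satisfies $\pi_z(F)\le C_0^2/(n\theta)$.

*Proof.* Write $p=\pi_z(F)$. Then

$$2\theta p^2\le\Big\|\int_Fw(z,y)\,\pi_z(dy)\Big\|^2=\iint_{F\times F}\langle w(z,y),w(z,y')\rangle\,\pi_z(dy)\pi_z(dy').$$

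The integrand is at most $C_0^2n$. For each $y\in F$, it is below $\theta$ outside a set of $y'$ of mass at most $n^{-2}$, because (9) fails. Hence $2\theta p^2\le\theta p^2+C_0^2p/n$. □

*Proof of Theorem 2.* **Step 1 (resampling).** Given $S$, draw $Z'$ from the conditional law of $Z$, independently of $(Z,Y)$. Put $\Delta=Z'-Z$. The pair $(Z',Y)$ has law $P$, and the law of $Y$ given $(Z,Z')$ is $\pi_Z$.

By the Markov assumption, $\iota+j$ equals $\ln(dP_{Y\mid S}/dP_Y)$ almost surely. It therefore takes the same value at $(Z,Y)$ and $(Z',Y)$. When both pairs are regular, (8) gives

$$\langle\Delta,w(Z,Y)\rangle\ge\tfrac12\|\Delta\|^2-2\beta.$$

If also $\|\Delta\|^2\ge32\theta$ for some $\theta\ge\sqrt n$, then

$$\langle\Delta/\|\Delta\|,w(Z,Y)\rangle\ge\|\Delta\|/4\ge\sqrt{2\theta}. \tag{10}$$

**Step 2 (distance forces redundancy).** Let $\theta_i=e^i\sqrt n$ for $0\le i\le i_*=\lfloor\frac12\ln n\rfloor$. Let $J$ be the largest $i$ with $\|\Delta\|^2\ge32\theta_i$. Let $G$ be the largest $i$ with $(Z,Y)\in E_{\theta_i}$. Each is zero if no such index exists.

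Apply Lemma A.1 to both pairs. Then apply Lemma A.3 conditionally on $(Z,Z')$, with $\theta=\theta_J$ and the direction in (10). This gives $\Pr(J>G)\le C/\ln n$, so $\mathbb EJ\le\mathbb E_PG+C$. By Lemma A.2,

$$\mathbb E_Qe^G\le1+\sum_{i=1}^{i_*}e^iQ(E_{\theta_i})\le C\ln^3n.$$

The Donsker–Varadhan inequality $\mathbb E_PG\le D_{\rm KL}(P\|Q)+\ln\mathbb E_Qe^G$ now yields

$$\mathbb EJ\le\kappa+3\ln\ln n+C. \tag{11}$$

**Step 3 (proximity forces entropy).** If $J<i_*$, then $\|\Delta\|^2\le32e\theta_J$. If $J=i_*$, then $\theta_J\ge n/e$. Since $\mathbb E|\Delta|^2\le Cn$, we obtain $\mathbb E[|\Delta|^2/\theta_J]\le C$. Comparing the law of $\Delta$ given $J$ with $\mathcal N(0,(\theta_J/n)I)$ gives

$$h(\Delta)\le H(J)+\mathbb E\Big[\frac n2\ln\frac{2\pi\theta_J}n+\frac{n|\Delta|^2}{2\theta_J}\Big]\le\frac n2\Big(\mathbb EJ-\frac12\ln n\Big)+Cn.$$

Also $h(Z\mid S)=h(\Delta\mid S,Z')\le h(\Delta)$ and $h(Z)\ge-Cn$. Therefore

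$$H(S)=h(Z)-h(Z\mid S)\ge\frac n2\Big(\frac12\ln n-\mathbb EJ\Big)-Cn.$$

Substituting (11) proves (6). □

## B Proofs for the Cache Lower Bounds

*Proof of Theorem 3.* We allow an arbitrary finite risk $D'$, which will also handle the infimum in the definition of $B_L^\star(D)$. Fix the realization of $\xi$ until Step 4, so that the predictor is deterministic.

**Step 1 (a common error for both tasks).** For $t\ge L$ and $t-L<i\le t$, put

$$\widehat X_i=\mathbb E[X_i\mid S_t,X_t],\qquad D_t=\frac1N\sum_{i=t-L+1}^t\mathbb E|X_i-\widehat X_i|^2.$$

In window recall, $D_t$ is at most the expected loss at time $t$.

In delayed recall, token $i$ is estimated at time $i+L-1\ge t$. This estimate is a function of $S_t$, $X_t$, and innovations independent of $(X_i,S_t,X_t)$. Its expected squared error $e_i$ is therefore at least $\mathbb E|X_i-\widehat X_i|^2$. Each token lies in at most $L$ windows, so $\sum_{t=L}^TD_t\le d^{-1}\sum_{i=1}^Te_i$.

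**Step 2 (one block).** Define

$$Z_u=(X_{u-k+1},\ldots,X_{u-1}),\qquad\mathcal C_u=(X_{\le u-k},X_u),\qquad H_u=H(S_u\mid\mathcal C_u).$$

Let $u\in\mathcal U=\{t-k,t-2k,\ldots,t-mk\}$, and let $\widehat Z_u$ consist of the corresponding time-$t$ estimates $\widehat X_i$.

Conditional on $\mathcal C_u$, the vector $Z_u$ is Gaussian. For each of the $d$ independent coordinates, its precision matrix is tridiagonal, with diagonal $(1+\rho^2)/\sigma^2$ and off-diagonal $-\rho/\sigma^2$. Its eigenvalues lie between $(1-|\rho|)^2/\sigma^2$ and $(1+|\rho|)^2/\sigma^2$. The latter is below $1/D$ by (2).

Under the same conditioning, $S_u$ is a function of $Z_u$. The pair $(S_t,X_t)$ is a function of $S_u$, the fixed value $X_u$, and $\eta_u,\ldots,\eta_{t-1}$. These innovations are independent of $(Z_u,\mathcal C_u)$, so $Z_u\to S_u\to\widehat Z_u$ is a Markov chain.

Write $\ell_n$ for the right side of (6). Applying Theorem 2 and averaging over $\mathcal C_u$ gives

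$$h(Z_u\mid\mathcal C_u,\widehat Z_u)\le\frac n2\ln(2\pi D)+\frac{\mathbb E|Z_u-\widehat Z_u|^2}{2D}-\ell_n+\frac2nH_u. \tag{12}$$

Nonnegativity of relative entropy gives

$$h(X_u\mid\widehat X_u)\le\frac d2\ln(2\pi D)+\frac{\mathbb E|X_u-\widehat X_u|^2}{2D}. \tag{13}$$

**Step 3 (one window).** Let $\Pi=X_{\le t-(m+1)k}$ and $O=(X_{t-(m+1)k+1},\ldots,X_{t-k})$. The vector $O$ lies inside the window and has $N'=dkm\ge N-2dk$ scalars. We have

$$B\ge H(S_t\mid\Pi,X_t)=h(O\mid\Pi,X_t)-h(O\mid\Pi,X_t,S_t)+H_t. \tag{14}$$

Since $I(O;X_t\mid\Pi)\le\frac d2\ln\frac1{1-\rho^2}$,

$$h(O\mid\Pi,X_t)\ge\frac{N'}2\ln(2\pi e\sigma^2)-C.$$

Expand $h(O\mid\Pi,X_t,S_t)$ by the chain rule. Take the blocks from oldest to newest, and within each block take $X_u$ before $Z_u$. The estimates are functions of $(S_t,X_t)$, and dropping conditioning increases entropy. By (12) and (13),

$$h(O\mid\Pi,X_t,S_t)\le\frac{N'}2\ln(2\pi D)+\frac{ND_t}{2D}-m\ell_n+\frac2n\sum_{u\in\mathcal U}H_u.$$

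Substitution in (14) yields

$$B\ge NR+\frac{N(D-D_t)}{2D}+m\ell_n+H_t-\frac2n\sum_{i=1}^mH_{t-ik}-Cn. \tag{15}$$

**Step 4 (averaging).** Average (15) over $\xi$ and over $L\le t\le T$. Let $T\to\infty$ along a sequence attaining the limit inferior in (3). Since $0\le H_u\le B$, every fixed shift of the entropy sequence has the same limiting average $nb_k$. By Step 1, the averages of $D_t$ have limit superior at most $D'$. Thus

$$B\ge NR+\frac{N(D-D')}{2D}+m\ell_n+(n-2m)b_k-Cn. \tag{16}$$

For $D'\le D$, this is (7). □

*Proof of the lower bound in Theorem 1.* Choose $k=\lceil\sqrt{2L/d}\rceil+1$. Then $n\ge\sqrt{2N}\ge2m$, so the term containing $b_k$ in (16) can be dropped. Moreover, $n=\sqrt{2N}+O(1)$ and $m=\sqrt{N/2}-O(1)$. Letting $D'$ approach the infimum risk at budget $B_L^\star(D)$ gives

$$B_L^\star(D)\ge NR+\frac1{4\sqrt2}\sqrt N\ln N-O(\sqrt N\ln\ln N).\qquad\square$$

*Proof of Corollary 1.* For (a), divide (7) by $m\sim N/n$ and use $b_k\ge0$ to obtain

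$$2b_k\ge\tfrac12\ln n-O(\ln\ln n)-O(n\ln N/\sqrt N).$$

The last term tends to zero if $n\le N^{1/4}$. Otherwise $\ln N\le4\ln n$, and the term is $o(\ln n)$.

For (b), fix $k$ so large that the bracket multiplying $m$ in (7) is at least one whenever $b_k\le b$. Then the overhead is at least $L/k-O(1)$ bits. □

## C Proofs for Achievability

The following lemma adapts classical random coding to an encoder that sees only rounded inputs.

**Lemma C.1 (Block coding from a finite buffer).** Assume (1)–(2). Let $X\in\mathbb R^n$ consist of $k$ consecutive tokens, where now $n=dk$ is sufficiently large. There is a partition of $\mathbb R$ into at most $3\sqrt n\ln n$ cells with these properties.

(a) Decoding each scalar from its own cell label gives total mean squared error at most $1$.

(b) Some function $Y$ of the $n$ labels has $\mathbb E|X-Y|^2\le nD-1$ and takes at most $M$ values, where

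$$\ln M\le nR+\tfrac12\ln n+2\ln\ln n+C.$$

*Proof.* **Step 1 (rounding).** Divide $[-\ln n,\ln n]$ into $\lceil2\sqrt n\ln n\rceil$ equal cells and add two overflow cells. Decode to midpoints, and to zero on overflow. Gaussian tails bound the total error by $\frac14+o(1)$, proving (a).

Let $\bar X$ be the conditional mean of $X$ given all labels. Then $\mathbb E|X-\bar X|^2\le1$, and $|X-\bar X|\le1$ whenever no scalar overflows. By orthogonality, every function $Y$ of the labels satisfies

$$\mathbb E|X-Y|^2\le1+\mathbb E|\bar X-Y|^2. \tag{17}$$

**Step 2 (one random codeword).** The eigenvalues $s_i$ of $\Sigma=\operatorname{Cov}(X)$ lie between $\sigma^2/(1+|\rho|)^2$ and $\sigma^2/(1-|\rho|)^2$. Hence $c_i=s_i-D\in[c,C]$. Put

$$R_n=\frac12\sum_i\ln\frac{s_i}D=nR+\frac d2\ln\frac1{1-\rho^2}.$$

Write $x_i$ for coordinates in an orthonormal eigenbasis of $\Sigma$, and define

$$\zeta(x)=\frac12\sum_i\frac{c_i}{s_i}\Big(\frac{x_i^2}{s_i}-1\Big).$$

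Call $x$ *typical* if $\sum_i|x_i|^3\le C_1n$ and $|\zeta(x)|\le n^{3/4}$, where $C_1$ is a large constant. Fix a typical $x$. For $W\sim\mathcal N(0,\Sigma-DI)$ and $U=|x-W|^2$, let

$$\varphi(\lambda)=-2\ln\mathbb Ee^{-\lambda U/2}=\sum_i\Big[\ln(1+\lambda c_i)+\frac{\lambda x_i^2}{1+\lambda c_i}\Big],\qquad\mathcal I(\lambda)=\frac{\varphi(\lambda)-\lambda\varphi'(\lambda)}2.$$

At $\lambda_0=1/D$, direct calculation gives

$$\varphi(\lambda_0)=2R_n+x^\top\Sigma^{-1}x,\qquad\mathcal I(\lambda_0)=R_n+\zeta(x).$$

On $[\lambda_0/2,2\lambda_0]$, both $-\varphi''$ and $\mathcal I'=-\lambda\varphi''/2$ lie in $[cn,Cn]$.

Fix a constant $\tau>0$. For large $n$ there is a $\lambda$ with $\mathcal I(\lambda)=R_n+\tau$ and $|\lambda-\lambda_0|\le C|\tau-\zeta(x)|/n$. Set $u(x)=\varphi'(\lambda)$. Taylor's theorem gives

$$\lambda_0u(x)+2\mathcal I(\lambda)=\varphi(\lambda)+(\lambda_0-\lambda)\varphi'(\lambda)\le\varphi(\lambda_0)+Cn(\lambda-\lambda_0)^2,$$

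and hence

$$u(x)/D\le x^\top\Sigma^{-1}x-2\tau+C(\tau-\zeta(x))^2/n. \tag{18}$$

Tilt the law of $W$ by $e^{-\lambda U/2}$. The coordinates remain independent Gaussians. Under this law, $U$ has mean $u(x)$ and variance $-2\varphi''(\lambda)\in[cn,Cn]$. The third absolute central moments of its summands total at most $C\sum_i(1+|x_i|^3)\le Cn$.

By the Berry–Esseen theorem, the distribution function of $U$ is within $C/\sqrt n$ of the normal one with the same mean and variance. For a large constant $C_2$, the interval $[u(x)-C_2,u(x)]$ therefore has tilted probability at least $c/\sqrt n$. Undoing the tilt gives

$$\Pr(U\le u(x))\ge c\,n^{-1/2}e^{-\mathcal I(\lambda)}=c\,n^{-1/2}e^{-R_n-\tau}. \tag{19}$$

**Step 3 (the codebook).** Draw $\lceil e^{R_n+\tau}\sqrt n\ln^2n\rceil$ independent copies of $W$ and add the zero vector. Let $Y$ be the codeword nearest to $\bar X$. By (19), a typical $x$ has a codeword within squared distance $u(x)$, except with probability $e^{-c\ln^2n}$.

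Let $\mathcal G$ be the event that no scalar overflows, the eigencoordinates of $X$ satisfy the cubic bound with $C_1/2$, and $|\zeta(X)|\le n^{3/4}/2$. Gaussian tails, a fourth-moment bound, and an eighth-moment bound, respectively, give $\Pr(\mathcal G^c)=O(n^{-2})$. On $\mathcal G$ we have $|X-\bar X|\le1$ and $|X|\le C\sqrt n$. Hence $|\zeta(\bar X)-\zeta(X)|\le C\sqrt n$, and $\bar X$ is typical.

Outside $\mathcal G$, or when the codebook misses, the zero codeword bounds the error by $|\bar X|^2$. These cases contribute $O(1)$ by Cauchy–Schwarz, since $\mathbb E|\bar X|^4\le Cn^2$.

In the remaining case, apply (18). Jensen's inequality gives $\mathbb E\bar X^\top\Sigma^{-1}\bar X\le n$. Also $\mathbb E\zeta(X)^2\le Cn$ and $\Pr(\mathcal G)\ge\frac12$. Therefore

$$\mathbb E|\bar X-Y|^2\le nD-D\tau+C(1+\tau^2/n),$$

where $C$ does not depend on $\tau$. Choose $\tau$ large and then $n$ large, so that the right side is at most $nD-2$. Some fixed codebook attains this bound, and (17) proves (b). □

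*Proof of the upper bound in Theorem 1.* Take $k=\lceil\sqrt{L/d}\rceil$ and $n=dk$. The state consists of the time modulo $k$, the cell labels of the unfinished block, and the codeword indices of the last $\lceil L/k\rceil$ completed blocks. When a block ends, the update replaces its labels by an index and discards the oldest index. This rule is deterministic and time-homogeneous.

Tokens in completed blocks are read from their codewords, and the others from their labels. For large $L$ we have $k\le L$, so delayed recall reads only completed blocks. Its risk is at most $D$.

In window recall, each token is read at most $L$ times from a codeword and at most $k$ times from a label. The total error charged to one block is at most $L(nD-1)+k\le LnD$. One block arrives every $k$ steps, so the risk is again at most $D$.

The logarithm of the number of states is at most

$$\ln k+n\ln(3\sqrt n\ln n)+\lceil L/k\rceil\big(nR+\tfrac12\ln n+2\ln\ln n+C\big).$$

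Both $n$ and $\lceil L/k\rceil$ equal $\sqrt N+O(1)$. The total is therefore $NR+\frac12\sqrt N\ln N+O(\sqrt N\ln\ln N)$. □

*Proof of Proposition 1.* The Shannon lower bound gives

$$B\ge h(X_1,\ldots,X_L)-\tfrac N2\ln(2\pi eD)\ge NR.$$

Lemma C.1 with $k=L$ gives the static upper bound.

For one pass, suppose that $\ell$ tokens remain unread. Encode the next $k=\lfloor\ell R/\ln N\rfloor$ tokens by Lemma C.1, as long as $k$ exceeds the fixed threshold required there. For large $N$ we have $k\le\ell$, and the buffer occupies at most $dk\ln N\le d\ell R$ nats. It therefore fits in the share of $NR$ reserved for unread tokens.

Each block multiplies $\ell$ by at most $1-R/(2\ln N)$. There are thus $O(\ln^2N)$ blocks, each with overhead $O(\ln N)$. The final $O(\ln N)$ tokens are quantized to error at most $D$ using $O(1)$ nats per scalar. The state never exceeds $NR+O(\ln^3N)$ nats. □
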